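\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\done}{\hfill$\square$}

\title{What Bilevel Sensor Allocation Optimizes\\ When the Inverse Problem Is Left Unsolved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the stochastic bilevel algorithm of Liu et al.\ (2025), which places gas sensors so as to minimize the Integrated Mean Squared Error (IMSE) of a non-negative elastic-net estimator of emission rates. The algorithm has been observed to give good layouts when each inverse problem receives a single iteration, although almost nothing has been estimated by then. We determine what it optimizes in this regime. Suppose that the emission rates are uncorrelated with a common variance and that the inner solver starts at their mean. With a short inner run, the algorithm finds approximately stationary points of the classical Gaussian $D$-optimality criterion; the constraints, the $\ell_1$ penalty and the sparsity of the leaks have no leading-order effect. In the linear Gaussian model, it is an exactly unbiased stochastic gradient method, for every number $J$ of inner iterations, for an explicit criterion between $D$- and $A$-optimality. We compute the worst-case efficiency of this criterion exactly. For condition number $\kappa$, it is asymptotically $1/\log(\kappa/J)$ with the standard stepsize and $1/\log(\kappa/J^2)$ with the best stable stepsizes. Finally, an arbitrarily small difference between the variances can leave the algorithm with no objective at all: we construct a Gaussian plume problem in which the sensor circles forever.
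\end{abstract}

\section{INTRODUCTION}

\subsection{An Overview}

Estimating emission rates from concentration readings is an inverse problem whose accuracy depends on the sensor layout. \citet{liu2025} choose the layout by bilevel optimization. Their lower level computes a non-negative elastic-net estimate of the rates. Their upper level minimizes the IMSE of this estimate over random wind, emissions and noise. Their main solver, the stochastic gradient descent based bilevel approximation (SBA), has three features that matter here.

(i) \textit{fresh inverse problems}: each upper-level iteration draws new scenarios, so no lower-level problem is visited twice.

(ii) \textit{an exact formula at an inexact point}: the hypergradient is derived from the lower-level optimality conditions, but is evaluated at whatever point the lower-level solver returns.

(iii) \textit{very short lower-level runs}: many of the reported layouts use only $J=1$ lower-level iteration.

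\vspace{4pt}
\citet{liu2025} find that $J=1$ works well, apart from a persistent gap between the computed layout and the true minimizer. This is puzzling. After one small step the estimate has barely left its starting value, so its error is nearly the same for every layout. We therefore ask: \textit{when the inverse problem is left unsolved, does SBA optimize anything, and if so, what, and how good is it?}

\subsection{A Review on the Existing Performance Guarantee}

Theorem 1 of \citet{liu2025} treats the lower-level error as a perturbation. If each lower-level solution is accurate to within $\delta_{\rm low}$ and the batch size is $\tilde N$, the expected squared gradient of the IMSE is eventually bounded by a quantity of order
\begin{equation}\label{e:old}
\delta_{\rm low}+\tilde N^{-1/2}.
\end{equation}
For short lower-level runs, this leaves three matters open.

$\bullet$ Firstly, $\delta_{\rm low}$ is not small. At condition number $\kappa$, the contraction guaranteed by $J$ gradient steps is $(1-1/\kappa)^J$, which is close to one when $J\ll\kappa$.

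$\bullet$ Secondly, the size of a bias does not reveal its direction. Hence (\ref{e:old}) does not say which layouts SBA prefers, or how much accuracy they lose.

$\bullet$ Finally, a biased gradient need not be the gradient of any function, so it is unclear whether the sensors settle at all.

\subsection{Other Related Work}

Bilevel experimental design for inverse problems was developed by \citet{haber2009} and, with constraints, by \citet{ruthotto2018}. Recently, \citet{marques2026} gave a single-loop design method for nonsmooth estimators, which keeps one reconstruction per training signal and penalizes its suboptimality. The Bayesian $A$- and $D$-criteria are reviewed by \citet{chaloner1995}.

For inexact hypergradients, \citet{grazzi2020}, \citet{giovannelli2021} and \citet{ehrhardt2023} bound the error in norm, in the spirit of (\ref{e:old}). \citet{ji2022} show that one warm-started inner step suffices for implicit differentiation when there is a single lower-level problem. Feature (i) places SBA instead among the contextual bilevel problems of \citet{hu2023}, who control the bias by multilevel Monte Carlo. Closest to our question is \citet{vicol2022}, who study which solutions cold-started and warm-started methods select in overparameterized problems, and relate truncated Neumann series to damped Hessians. In SBA the Hessian is inverted exactly and the lower-level solution is unique. To our knowledge, the criterion that results from truncating the lower-level solver has not been identified before.

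The tools we use are known. They are the random quadratic-form representation of a trace \citep{hutchinson1990}, the description of iterative solvers by residual polynomials \citep{engl1996}, the Moreau-envelope analysis of \citet{davis2019}, and the dynamical view of stochastic approximation \citep{benaim1999}. Attracting cycles of stochastic algorithms are familiar in min-max games \citep{hsieh2021}.

\subsection{Contributions of this Work}

$\bullet$ For the constrained elastic-net algorithm, we find the mean update direction of a short lower-level run. When the initial error is isotropic, SBA optimizes the $D$-criterion (Theorem \ref{t:D}). The residual in this guarantee vanishes as the lower-level run becomes \emph{shorter}, even for batch size one. Starting the solver at the true emission rates reverses the direction (Proposition \ref{p:starts}).

$\bullet$ For every $J$ and all stepsizes, we give the implicit design criterion in closed form (Theorem \ref{t:J}). The identity is exact in the linear Gaussian model, and has two explicit correction terms for the constrained elastic net.

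$\bullet$ In the linear Gaussian model, we determine the worst-case efficiency of this criterion exactly (Theorem \ref{t:eff}). The loss is only logarithmic in the range $J\ll\kappa$, and the worst case already arises for Gaussian plumes.

$\bullet$ We show that isotropy cannot be dropped. With slightly unequal emission variances, SBA can move a sensor around a loop forever, even with decaying stepsizes (Theorem \ref{t:cycle}).

\vspace{6pt}
Section \ref{s:setup} sets up the problem, Section \ref{s:main} states the results, Section \ref{s:examples} describes two examples, and Section \ref{s:conclusion} concludes. The proofs are in the appendices.

\section{Problem Setup: SBA with a Truncated Lower Level}\label{s:setup}

There are $N_p$ sources with emission rates $\theta$, and $n$ sensors whose locations $s$ range over a compact box $\Omega^s\subset\mathbb R^{2n}$. Under wind $\beta$, the readings are
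\[
\Phi=F\theta+\epsilon,\qquad F=F(\beta,s)\in\mathbb R^{n\times N_p},\qquad \epsilon\sim\mathcal N(0,\sigma^2I).
\]

\begin{assumption}\label{a:1}
The variables $\theta,\beta,\epsilon$ are independent, $\E\|\theta\|^4<\infty$, and $\mu=\E\theta$ has positive entries. We write $\Gamma=\operatorname{Cov}(\theta)$.
\end{assumption}

\begin{assumption}\label{a:2}
The map $F$ is twice continuously differentiable in $s$. It is bounded, together with these derivatives, uniformly in $(\beta,s)$.
\end{assumption}

Both assumptions are in force throughout. The first allows sparse leaks. The second holds for the Gaussian plume with positive stack heights \citep{stockie2011}. In that model, a sensor at downwind distance $t$ and crosswind distance $w$ from a stack of height $H$ has the entry
\begin{equation}\label{e:plume}
A=\frac{1}{2\pi Kt}\exp\Big(-\frac{w^2+H^2}{4Kt}\Big)\quad(t>0),\qquad A=0\quad(t\le0).
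\end{equation}

Let $W=\sigma^{-2}F^TF$ and $z=\sigma^{-2}F^T\epsilon$. The lower-level problem of \citet{liu2025} is
\begin{equation}\label{e:QP}
\min_{x\ge0}\ \tfrac12x^TCx+d^Tx,\qquad C=W+\lambda I,\qquad d=a-\sigma^{-2}F^T\Phi=a-W\theta-z,
\end{equation}
where $\lambda>0$ is their $\lambda_1$ and $a=\lambda_2\mathbf 1$. Put $b=\lambda\mu+a$, and let $L$ be a uniform upper bound on $\|C\|$. We start the multipliers of their primal-dual solver at zero. The multipliers then remain zero, and the solver is
\begin{equation}\label{e:inner}
x_{j+1}=[x_j-\tau_j(Cx_j+d)]_+,\qquad j=0,\dots,J-1.
\end{equation}
The stepsizes $\tau_j>0$ are fixed numbers, and $T=\sum_j\tau_j$ is the length of the run. We call the run \emph{short} if $T\le1$ and every $\tau_j\le1/L$.

A dot denotes the derivative in one coordinate of $s$, with $(\theta,\beta,\epsilon)$ held fixed. A scalar formula with dots thus defines a vector in $\mathbb R^{2n}$. At a point $x$, with $e=x-\theta$, the hypergradient in Proposition 2 of \citet{liu2025} is
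\begin{equation}\label{e:g}
g(x)=-2e^TQ_x(\dot Cx+\dot d)=-2e^TQ_x(\dot We-\dot z).
\end{equation}
Here $Q_x=C^{-1}-C^{-1}\bar I^T(\bar IC^{-1}\bar I^T)^{-1}\bar IC^{-1}$, and $\bar I$ consists of the rows of the identity indexed by the zero entries of $x$. Note that $0\preceq Q_x\preceq C^{-1}$, with $Q_x=C^{-1}$ when $x>0$. The upper-level update is
\[
s_{m+1}=\mathbb P_{\Omega^s}(s_m-\rho_m\hat g_m),
\]
where $\mathbb P_{\Omega^s}$ is the projection onto $\Omega^s$ and $\hat g_m$ averages $g(x_J)$ over $\tilde N\ge1$ fresh samples.

Two classical design criteria, both to be maximized, will appear:
\begin{equation}\label{e:AD}
\cD(s)=\E_\beta\log\det C,\qquad \cA(s)=N_p/\lambda-\E_\beta\tr C^{-1}.
\end{equation}
By the \emph{linear Gaussian model} we mean the case $\theta\sim\mathcal N(\mu,\lambda^{-1}I)$ and $a=-\lambda\mu$, with the constraint $x\ge0$ removed. In it, $b=0$, $Q_x=C^{-1}$, and (\ref{e:QP}) gives the posterior mean. The IMSE is $\E_\beta\tr C^{-1}$, so $\cA(s)$ is the reduction in IMSE that the sensors deliver. \citet{liu2025} use this model to produce their initial layouts.

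\section{Implicit Design Criteria and Performance Analysis}\label{s:main}

Below, $c$ denotes constants that depend only on the dimensions, $\sigma$, the law of $\theta$, the bounds in Assumption \ref{a:2}, and upper bounds for $\lambda$ and $\lambda_2$. Constants $c'$ may depend on all the problem data. Neither depends on the stepsizes or on $\tilde N$.

\subsection{A Short Lower-Level Run}

This subsection concerns the constrained elastic-net algorithm. For a symmetric matrix $\Sigma$, define the vector field
\begin{equation}\label{e:omega}
\omega_\Sigma(s)=\E_\beta\tr(\Sigma C^{-1}\dot W).
\end{equation}
Jacobi's formula gives $\omega_{vI}=v\nabla\cD$.

\begin{proposition}\label{p:drift}
Let $x_0$ be independent of the sample, with values in a compact set $\mathcal X\subset(0,\infty)^{N_p}$. Put $\Sigma=\E(x_0-\theta)(x_0-\theta)^T$. For every short run and every $s$,
\[
\|\E g(x_J)+2\omega_\Sigma(s)\|\le cT/\lambda,\qquad \E\|g(x_J)\|^2\le c/\lambda^2,
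\]
where $c$ may also depend on $\mathcal X$.
\end{proposition}

The error $x_0-\theta$, which the solver has had no time to remove, acts in (\ref{e:g}) as the random probe of a trace estimator. The probe is isotropic, for example, when the rates are independent and identically distributed and $x_0=\mu$.

To measure stationarity for $\cD$ on $\Omega^s$, let $f=-2v\cD$ and let $\ell>0$ be a Lipschitz constant of $\nabla f$. Set
\[
\hat s=\operatorname*{argmin}_{s'\in\Omega^s}\{f(s')+\ell\|s'-s\|^2\},\qquad G(s)=2\ell(s-\hat s).
\]
Then $G(s)=0$ exactly when $s$ is a first-order stationary point of $\max_{\Omega^s}\cD$.

\begin{theorem}\label{t:D}
Suppose that every lower-level run is short and is started afresh as in Proposition \ref{p:drift}, with $\Sigma=vI$ and $v>0$. For any $\tilde N\ge1$ and $\rho_m=\rho$,
\begin{equation}\label{e:rate}
\frac1M\sum_{m=0}^{M-1}\E\|G(s_m)\|^2\le c'\Big(\frac1{\rho M}+\rho+T^2\Big).
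\end{equation}
\end{theorem}

With $J=1$, $\tau_0=\tau$ and $\rho=M^{-1/2}$, the bound is $O(M^{-1/2}+\tau^2)$. The criterion $\cD$ does not involve $\lambda_2$, the constraints, or the law of $\theta$. In this regime, SBA therefore solves a sensible design problem, but it is the classical Gaussian $D$-optimal one. The features that motivated the bilevel formulation have dropped out.

One may hope to do better with a different starting point. The next result treats the two obvious candidates. The second is available because $\theta$ is simulated.

\begin{proposition}\label{p:starts}
Let $J=1$ and $\tau_0=\tau\le\min\{1,1/L\}$.
\begin{itemize}
\item[(a)] (Warm start.) Suppose that $\Gamma=vI$, $0\le\lambda_2\le\lambda$, and $\E_\beta W\succeq\bar wI$ on $\Omega^s$ for some $\bar w>0$. Start the $i$th run of each batch at the output of the $i$th run of the preceding batch, beginning from any fixed non-negative vector. Then, with $c$ also depending on $\bar w$,
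\[
\limsup_{m\to\infty}\E\big\|\E[\hat g_m\mid\text{past}]+2v\nabla\cD(s_m)\big\|\le c\,(\lambda+\tau/\lambda).
\]
\item[(b)] (Start at the truth.) Suppose that $\theta$ takes values in a compact subset of $(0,\infty)^{N_p}$, and let $x_0=\theta$. Then $\|\E g(x_1)-\tau\nabla\cD(s)\|\le c'\tau^2$.
\end{itemize}
\end{proposition}

For $\tau\ll\lambda\ll1$, a warm start finds the mean $\mu$ by itself and again leads to $\cD$. In (b) the sign is reversed: since SBA moves along $-g$, it steers the sensors toward \emph{less} information.

\subsection{Any Number of Lower-Level Iterations}

Let $R(y)=\prod_{j<J}(1-\tau_jy)$ be the residual polynomial of the solver. For $y\ge\lambda$, put
\[
q(y)=\frac{1-R(y)}y,\qquad r(y)=1-(y-\lambda)q(y),\qquad
\psi(y)=\frac{2v\,r(y)^2+2(y-\lambda)q(y)^2-q(y)}{y},
\]
and define
\begin{equation}\label{e:U}
\varphi(y)=\int_\lambda^y\psi(y')\,dy',\qquad \cU_J(s)=\E_\beta\tr\varphi(C).
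\end{equation}

\begin{theorem}\label{t:J}
Let $\Gamma=vI$ and $x_0=\mu$. Let $J$ and the stepsizes be arbitrary.
\begin{itemize}
\item[(a)] In the linear Gaussian model, $\E g(x_J)=-\nabla\cU_J(s)$ exactly. Moreover,
\begin{equation}\label{e:chi}
\psi(y)=\frac{\chi(y)}{y^2},\qquad \chi(y)=1+R(y)+2\Big(\frac y\lambda-1\Big)R(y)^2.
\end{equation}
\item[(b)] For the constrained elastic net, let $p(s)$ be the probability that some iterate of (\ref{e:inner}) has a zero entry, and let $u=q(C)b$. Then
\[
\big\|\E g(x_J)+\nabla\cU_J(s)+2\,\E_\beta[u^TC^{-1}\dot Wu]\big\|\le c_J\sqrt{p(s)},
\]
where $c_J$ depends only on the problem data and the stepsizes.
\end{itemize}
\end{theorem}

In (\ref{e:chi}), the value $R\equiv1$ (no iterations) gives $\varphi(y)=(2/\lambda)\log(y/\lambda)$, which is the $D$-criterion. The value $R\equiv0$ (an exact solution) gives $\varphi(y)=1/\lambda-1/y$, which is the $A$-criterion. Thus, in the linear Gaussian model, the whole effect of truncation on the mean update is a change of design criterion.

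\subsection{Performance Guarantee}

We now measure the cost of this change in the linear Gaussian model. Fix $\lambda$ and $L$ with $\kappa=L/\lambda>1$. Call the stepsizes \emph{stable} if $|R|\le1$ on $[0,L]$. Their \emph{worst-case efficiency} is
\[
\Eff=\inf\frac{\cA(s_J)}{\max_{\Omega^s}\cA}.
\]
The infimum is over all problems, of any dimensions, with $\|C\|\le L$ and $\max\cA>0$, and over all global maximizers $s_J$ of $\cU_J$.

\begin{theorem}\label{t:eff}
For stable stepsizes, let $h(y)=\varphi(y)/(1/\lambda-1/y)$. Then
\begin{equation}\label{e:eff}
\Eff=\frac{\inf_{\lambda<y\le L}h(y)}{\sup_{\lambda<y\le L}h(y)}.
\end{equation}
The value is unchanged if only Gaussian plume problems with one sensor, two sources and two winds are allowed. For $J\ge1$, the following hold with absolute implied constants.
\begin{itemize}
\item If $\tau_j=1/L$, then $\Eff\asymp1/\log(2+\kappa/J)$, and $\Eff\sim1/\log(\kappa/J)$ as $\kappa/J\to\infty$.
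\item Let $\Eff^*$ be the supremum of $\Eff$ over all stable choices of $J$ stepsizes. Then $\Eff^*\asymp1/\log(2+\kappa/J^2)$, and $\Eff^*\sim1/\log(\kappa/J^2)$ as $\kappa/J^2\to\infty$.
\end{itemize}
\end{theorem}

The criterion induced by a single iteration already secures a fraction of about $1/\log\kappa$ of the best IMSE reduction, whatever $n$ and $N_p$ are. Further iterations help slowly: for large $\kappa$, taking $J=\sqrt\kappa$ steps of size $1/L$ only doubles the guarantee. A guarantee independent of $\kappa$ requires $J$ of order at least $\kappa$ with this stepsize, and of order at least $\sqrt\kappa$ with the best stepsizes. Both orders are also sufficient.

\subsection{Unequal Variances}

If $\Sigma$ is not a multiple of the identity, there is always a linear forward map for which $\omega_\Sigma$ is not a gradient (see Appendix IV, Step 1). The next theorem shows that this can decide the long-run behavior of the constrained elastic-net algorithm.

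\begin{theorem}\label{t:cycle}
For every sufficiently small $\delta>0$, there is a Gaussian plume problem with one sensor and finitely many independent sources, each with emission variance $1$ or $1+\delta$, together with a location $s_0$ and constants $T_0,c'>0$, for which the following holds. Run SBA from $s_0$, using short runs with $x_0=\mu$ and $T\le T_0$, and deterministic stepsizes $\rho_m>0$ with $\sum\rho_m=\infty$. With probability at least $1-c'\sum\rho_m^2$, the iterates $s_m$ stay bounded away from the origin and their polar angle tends to $+\infty$. In particular, they do not converge.
\end{theorem}

Theorem \ref{t:D} supplies a remedy. When all $\mu_j>\sqrt\delta$, add independent random signs times $\sqrt\delta$ to the starting values of the sources with variance $1$. Then $\Sigma=(1+\delta)I$ and (\ref{e:rate}) applies. A noisier starting point thus restores an objective.

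\section{Examples}\label{s:examples}

The two examples below use the kernel (\ref{e:plume}). They are the constructions behind Theorems \ref{t:eff} and \ref{t:cycle}, and involve no simulation.

\subsection{Example I: A Rare Strong Signal and a Common Weak Signal}\label{s:ex1}

The kernel (\ref{e:plume}) attains its maximum $2/(\pi\mathrm eH^2)$ at $w=0$ and $t=H^2/(4K)$. Given $y_1,y_2\in(\lambda,L]$, choose heights $H_1,H_2$ such that the maximum of $A_i^2/\sigma^2$ is $y_i-\lambda$. Let $t_i=H_i^2/(4K)$. Place the sources at $(-t_1,0)$ and $(t_2,Y)$, where $Y$ is large. One sensor ranges over $[-t_0,t_0]\times[0,Y]$, with $t_0=\min\{t_1,t_2\}/2$.

The wind blows along $(1,0)$ with probability $p_1$, and then only source 1 is visible. It blows along $(-1,0)$ with probability $p_2=1-p_1$, and then only source 2 is visible. The two signals peak at $(0,0)$ and $(0,Y)$, and the sensor must choose between them.

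For instance, take $\lambda=1$, $y_1=L=10001$, $y_2=2$, $p_1=0.1$, $J=1$ and $\tau_0=1/L$. As $Y\to\infty$, the criteria at the two peaks tend to the following values, rounded to two decimals.
\begin{center}
\begin{tabular}{lccc}
\hline
Sensor location & $\cD$ & $\cU_1$ & $\cA$\\
\hline
$(0,0)$: rare, strong signal & 0.92 & 1.54 & 0.10\\
$(0,Y)$: common, weak signal & 0.62 & 1.25 & 0.45\\
\hline
\end{tabular}
\end{center}
The one-step criterion agrees with $\cD$ in preferring the rare wind. It obtains about $22\%$ of the available IMSE reduction.

\subsection{Example II: A Pinwheel of Sources}\label{s:ex2}

Let $k$ be odd, let $\nu>0$, and let $X$ be large. Write $O_\alpha$ for the rotation by $\alpha$. For each $\alpha\in\{2\pi l/k:0\le l<k\}$, place one source at $O_\alpha(-X,3)$ with variance $1+\delta$ and one at $O_\alpha(-X,2)$ with variance $1$. The emission rates are independent, and may have any non-negative laws with these variances that satisfy Assumption \ref{a:1}. The wind direction is uniform on the $k$ vectors $O_\alpha(1,0)$. Take $\lambda=1$, any $\lambda_2\ge0$, and
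\begin{equation}\label{e:pin}
K=\frac1{4X},\qquad H^2=\nu X,\qquad \sigma=\frac2\pi\exp(-\nu X).
\end{equation}
Each wind carries one pair of plumes past the origin, slightly to one side. The gradient part of $\omega_\Sigma$ holds the sensor in a ring around the origin, and the unequal variances drive it along the ring.

\section{Conclusions}\label{s:conclusion}

This paper identified what SBA does when its lower-level problem is left unsolved. With an isotropic initial error, a short run leads to $D$-optimal design. In the linear Gaussian model, additional iterations deform this criterion into the $A$-criterion, and the worst-case loss along the way is logarithmic and known exactly. Without isotropy, there may be no criterion and no convergence. The lower-level starting point and iteration count are therefore part of the design objective, and should be reported with a layout. Since \citet{liu2025} do not specify their starting point, we make no claim about their individual figures.

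Some limits should be noted. Theorem \ref{t:eff} concerns global maximizers, whereas SBA is a local method. Example II has extreme parameters and does not show how often circulation occurs in practice. For long runs in which the constraints are frequently active, the remainder in Theorem \ref{t:J}(b) is not small, and describing the mean update in that regime remains open.

\begin{thebibliography}{99}

\bibitem[Bena\"im(1999)]{benaim1999}
Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. In {\em S\'eminaire de Probabilit\'es XXXIII}, pp.\ 1--68. Springer.

\bibitem[Chaloner and Verdinelli(1995)]{chaloner1995}
Chaloner, K. and I. Verdinelli (1995). Bayesian experimental design: A review. {\em Statistical Science} 10(3), 273--304.

\bibitem[Davis and Drusvyatskiy(2019)]{davis2019}
Davis, D. and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. {\em SIAM Journal on Optimization} 29(1), 207--239.

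\bibitem[Ehrhardt and Roberts(2023)]{ehrhardt2023}
Ehrhardt, M. J. and L. Roberts (2023). Analyzing inexact hypergradients for bilevel learning. arXiv:2301.04764.

\bibitem[Engl et~al.(1996)]{engl1996}
Engl, H. W., M. Hanke, and A. Neubauer (1996). {\em Regularization of Inverse Problems}. Kluwer.

\bibitem[Giovannelli et~al.(2021)]{giovannelli2021}
Giovannelli, T., G. Kent, and L. N. Vicente (2021). Inexact bilevel stochastic gradient methods for constrained and unconstrained lower-level problems. arXiv:2110.00604.

\bibitem[Grazzi et~al.(2020)]{grazzi2020}
Grazzi, R., L. Franceschi, M. Pontil, and S. Salzo (2020). On the iteration complexity of hypergradient computation. arXiv:2006.16218.

\bibitem[Haber et~al.(2009)]{haber2009}
Haber, E., L. Horesh, and L. Tenorio (2009). Numerical methods for the design of large-scale nonlinear discrete ill-posed inverse problems. {\em Inverse Problems} 26(2), 025002.

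\bibitem[Hsieh et~al.(2021)]{hsieh2021}
Hsieh, Y.-P., P. Mertikopoulos, and V. Cevher (2021). The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. In {\em International Conference on Machine Learning}.

\bibitem[Hu et~al.(2023)]{hu2023}
Hu, Y., J. Wang, Y. Xie, A. Krause, and D. Kuhn (2023). Contextual stochastic bilevel optimization. In {\em Advances in Neural Information Processing Systems}.

\bibitem[Hutchinson(1990)]{hutchinson1990}
Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. {\em Communications in Statistics -- Simulation and Computation} 19(2), 433--450.

\bibitem[Ji et~al.(2022)]{ji2022}
Ji, K., M. Liu, Y. Liang, and L. Ying (2022). Will bilevel optimizers benefit from loops. arXiv:2205.14224.

\bibitem[Liu et~al.(2025)]{liu2025}
Liu, X., Y. Hwang, D. Phan, L. Klein, X. Liu, and K. Yeo (2025). Sparse sensor allocation for inverse problems of detecting sparse leaking emission sources. arXiv:2509.05559.

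\bibitem[Marques and Rey(2026)]{marques2026}
Marques, A. G. and S. Rey (2026). Sparse experimental design for nonsmooth estimators via bilevel optimization. arXiv:2610.01237.

\bibitem[Ruthotto et~al.(2018)]{ruthotto2018}
Ruthotto, L., J. Chung, and M. Chung (2018). Optimal experimental design for inverse problems with state constraints. {\em SIAM Journal on Scientific Computing} 40(4), B1080--B1100.

\bibitem[Stockie(2011)]{stockie2011}
Stockie, J. M. (2011). The mathematics of atmospheric dispersion modeling. {\em SIAM Review} 53(2), 349--372.

\bibitem[Vicol et~al.(2022)]{vicol2022}
Vicol, P., J. Lorraine, F. Pedregosa, D. Duvenaud, and R. Grosse (2022). On implicit bias in overparameterized bilevel optimization. arXiv:2212.14032.

\end{thebibliography}

\vspace{12pt}
\noindent{\LARGE\textbf{Supplemental Material}}
\appendix

\section{Appendix I}

Write $\tilde\theta=\theta-\mu$ and $\xi=1+\|\theta\|+\|\epsilon\|$, so that $\E\xi^4<\infty$. From (\ref{e:g}) and $\|Q_x\|\le1/\lambda$,
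\begin{equation}\label{e:size}
\|g(x)\|\le\frac c\lambda(\|x\|+\xi)^2.
\end{equation}
Also, $\E[\dot zz^T\mid\beta]=\sigma^{-2}\dot F^TF$ and $\dot W=\sigma^{-2}(\dot F^TF+F^T\dot F)$. Hence, for every symmetric matrix $B$ that depends only on $(\beta,s)$,
\begin{equation}\label{e:noise}
2\,\E[z^TB\dot z\mid\beta]=\tr(B\dot W).
\end{equation}

\subsection{Proof of Proposition \ref{p:drift}}

The vector $x_0-\theta$ is independent of $(\beta,\epsilon)$, the vector $\dot z$ has mean zero given $\beta$, and $Q_{x_0}=C^{-1}$. Therefore (\ref{e:g}) gives $\E g(x_0)=-2\omega_\Sigma$.

Since $x_0\ge0$ and $\|I-\tau_jC\|\le1$,
\[
\|x_{j+1}-x_0\|\le\|(I-\tau_jC)(x_j-x_0)-\tau_j(Cx_0+d)\|\le\|x_j-x_0\|+\tau_j\|Cx_0+d\|.
\]
Thus $\Delta:=\|x_J-x_0\|\le cT\xi$. Together with (\ref{e:size}), this gives $\|g(x_J)\|+\|g(x_0)\|\le c\xi^2/\lambda$, and hence the second-moment bound.

If $x_J>0$, both $g(x_J)$ and $g(x_0)$ use the matrix $C^{-1}$, so $\|g(x_J)-g(x_0)\|\le c\Delta\xi/\lambda$. If $x_J$ has a zero entry, then $\Delta$ is at least the smallest entry of $x_0$, which is bounded below on $\mathcal X$. In that case the difference is at most $c\Delta\xi^2/\lambda$. In both cases it is at most $cT\xi^3/\lambda$, and we take expectations. \done

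\subsection{Proof of Theorem \ref{t:D}}

We follow \citet{davis2019}, with an added bias term. Let $\mathcal E(s)=f(\hat s)+\ell\|\hat s-s\|^2$, which lies between $\min f$ and $\max f$. Write $s=s_m$. The projection is non-expansive and $\hat s\in\Omega^s$, so
\[
\mathcal E(s_{m+1})\le f(\hat s)+\ell\|\hat s-s+\rho\hat g_m\|^2
=\mathcal E(s)+2\ell\rho\langle\hat s-s,\hat g_m\rangle+\ell\rho^2\|\hat g_m\|^2.
\]
By Proposition \ref{p:drift}, $\E[\hat g_m\mid\text{past}]=\nabla f(s)+\zeta$ with $\|\zeta\|\le cT/\lambda$. Smoothness and $\mathcal E(s)\le f(s)$ give
\[
\langle\hat s-s,\nabla f(s)\rangle\le f(\hat s)-f(s)+\frac\ell2\|\hat s-s\|^2\le-\frac\ell2\|\hat s-s\|^2.
\]
Moreover, $\langle\hat s-s,\zeta\rangle\le\frac\ell4\|\hat s-s\|^2+\|\zeta\|^2/\ell$. It follows that
\[
\E[\mathcal E(s_{m+1})\mid\text{past}]\le\mathcal E(s_m)-\frac\rho8\|G(s_m)\|^2+c'\rho T^2+c'\rho^2.
\]
Taking expectations and summing over $m$ proves (\ref{e:rate}). \done

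\subsection{Proof of Proposition \ref{p:starts}}

(a) It suffices to follow one index $i$ of the batch. Let $\mu+u_m$ be its starting point at iteration $m$; this is determined by the past. By (\ref{e:QP}),
\begin{equation}\label{e:center}
Cx+d=C(x-\mu)+b-W\tilde\theta-z.
\end{equation}
Since $\mu\ge0$, we get $\|u_{m+1}\|\le\|(I-\tau C)u_m-\tau b+\tau(W\tilde\theta+z)\|$. The last term has mean zero given $\beta$ and the past. Also $(I-\tau C)^2\preceq I-\tau C$ and $\E_\beta C\succeq\bar wI$. Therefore
\begin{align*}
\E[\|u_{m+1}\|^2\mid\text{past}]&\le(1-\tau\bar w)\|u_m\|^2+2\tau\|u_m\|\|b\|+c\tau^2\\
&\le(1-\tau\bar w/2)\|u_m\|^2+2\tau\|b\|^2/\bar w+c\tau^2.
\end{align*}
As $\|b\|\le c\lambda$, this yields $\limsup_m\E\|u_m\|^2\le c(\lambda^2+\tau)$. It remains to show that
\begin{equation}\label{e:warm}
\|\E[g(x_1)\mid\text{past}]+2v\nabla\cD(s_m)\|\le\frac c\lambda(\tau+\|u_m\|^2).
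\end{equation}
Let $\mu_*$ be the smallest entry of $\mu$. If $\|u_m\|\le\mu_*/2$, apply Proposition \ref{p:drift} with $\mathcal X$ the closed ball of radius $\mu_*/2$ about $\mu$. Here $\Sigma=vI+u_mu_m^T$ and $\|\omega_\Sigma-v\nabla\cD\|\le c\|u_m\|^2/\lambda$, which gives (\ref{e:warm}). If $\|u_m\|>\mu_*/2$, then (\ref{e:size}) bounds the left side of (\ref{e:warm}) by $c(1+\|u_m\|^2)/\lambda$, and $1\le4\|u_m\|^2/\mu_*^2$.

(b) First omit the projection and use $Q_x=C^{-1}$. Then $e=\tau(z-\lambda\theta-a)$. The term of (\ref{e:g}) that is quadratic in $e$ has mean $O(\tau^2)$. By (\ref{e:noise}), the other term has mean $\tau\,\E_\beta\tr(C^{-1}\dot W)=\tau\nabla\cD$.

The actual hypergradient differs from this one only if $\tau\|z-\lambda\theta-a\|$ is at least the smallest entry of $\theta$. By Markov's inequality for fourth moments, this event has probability $O(\tau^4)$. Both hypergradients have bounded second moments, so their means differ by $O(\tau^2)$ by the Cauchy--Schwarz inequality. \done

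\section{Appendix II}

\subsection{Proof of Theorem \ref{t:J}}

First omit the projection and use $Q_x=C^{-1}$. By (\ref{e:center}) and induction on $J$, we have $x_J-\mu=q(C)(W\tilde\theta+z-b)$. Hence
\[
e=-r(C)\tilde\theta+q(C)z-u,\qquad u=q(C)b.
\]
Given $\beta$, the vectors $\tilde\theta$ and $z$ are independent and centered, with covariances $vI$ and $W=C-\lambda I$. Using (\ref{e:noise}) for the second identity, we obtain
\[
\E[ee^T\mid\beta]=v\,r(C)^2+(C-\lambda I)q(C)^2+uu^T,\qquad
2\,\E[e^TC^{-1}\dot z\mid\beta]=\tr\big(q(C)C^{-1}\dot W\big).
\]
Substitution in (\ref{e:g}) gives
\begin{equation}\label{e:exact}
\E[g(x_J)\mid\beta]=-\tr\big(\psi(C)\dot W\big)-2u^TC^{-1}\dot Wu.
\end{equation}
Since $\dot C=\dot W$ and $\varphi'=\psi$, the trace is the derivative of $\tr\varphi(C)$. Assumption \ref{a:2} allows us to exchange this derivative with $\E_\beta$.

In the linear Gaussian model $u=0$, so (\ref{e:exact}) proves the identity in (a). In that model $v=1/\lambda$. Writing $y_0=y-\lambda$, we have $r=(\lambda+y_0R)/y$, and so
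\[
y^3\psi=\frac2\lambda(\lambda+y_0R)^2+2y_0(1-R)^2-y(1-R)=y\Big(1+R+\frac{2y_0}\lambda R^2\Big).
\]
This is (\ref{e:chi}).

For (b), the projected and unprojected runs, and their hypergradients, agree outside an event of probability $p(s)$. In both runs $\|x_J\|\le c_J\xi$, so both hypergradients have bounded second moments by (\ref{e:size}). The claim follows from (\ref{e:exact}) and the Cauchy--Schwarz inequality. \done

\section{Appendix III}

\subsection{Proof of Theorem \ref{t:eff}}

After rescaling we may take $\lambda=1$ and $L=\kappa$. Stability gives $\chi>0$ on $(1,\kappa]$, so $\varphi$ is strictly increasing. Let $h_-$ and $h_+$ be the infimum and supremum in (\ref{e:eff}).

\textit{Step 1: the lower bound in (\ref{e:eff}).} Summing over the eigenvalues of $C$ and averaging over $\beta$ gives $h_-\cA\le\cU_J\le h_+\cA$. If $s^*$ maximizes $\cA$, then
\[
h_+\cA(s_J)\ge\cU_J(s_J)\ge\cU_J(s^*)\ge h_-\cA(s^*).
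\]

\textit{Step 2: the upper bound in (\ref{e:eff}).} In Example I, write $W_i(s)=A_i(s)^2/\sigma^2\le y_i-1$ for the signal of source $i$ under wind $i$. Then $\|C\|\le\kappa$ and
\[
\cU_J=\sum_{i=1}^2p_i\varphi(1+W_i),\qquad \cA=\sum_{i=1}^2p_i\frac{W_i}{1+W_i}.
\]
Choose $p_1$ so that $p_1\varphi(y_1)>p_2\varphi(y_2)$. Every point of the box is at crosswind distance at least $Y/2$ from one of the sources. Hence $\min\{W_1,W_2\}\to0$ uniformly as $Y\to\infty$.

A maximizer satisfies $\cU_J(s_J)\ge p_1\varphi(y_1)$. At points where $W_1\le W_2$, we have $\cU_J\le p_2\varphi(y_2)+o(1)$. So $W_2(s_J)=o(1)$, and
\[
\frac{\cA(s_J)}{\max\cA}\le\frac{p_1(1-1/y_1)+o(1)}{p_2(1-1/y_2)}.
\]
Let $Y\to\infty$ and then $p_1/p_2\downarrow\varphi(y_2)/\varphi(y_1)$. The right side tends to $h(y_2)/h(y_1)$. Since $y_1$ and $y_2$ are arbitrary, (\ref{e:eff}) follows, also for the restricted class of problems.

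\textit{Step 3: estimates of $h_\pm$.} The number $h(y)$ is the average of $\chi(t)$ over $[1,y]$ with weight $t^{-2}$. Put
\[
\Lambda=\int_1^\kappa R(t)^2\,\frac{dt}t.
\]
The part $1+R$ of $\chi$ contributes between $0$ and $2$ to $h(y)$. The remaining part contributes
\[
2\int_1^y\frac{1-1/t}{1-1/y}\,R(t)^2\,\frac{dt}t.
\]
This is at most $2\Lambda$ for every $y$, and at least $2\Lambda-2$ for $y=\kappa$. Also $h(y)\to1+R(1)$ as $y\downarrow1$. Therefore
\begin{equation}\label{e:h}
2\Lambda-2\le h_+\le2\Lambda+2,\qquad h_-\le2.
\end{equation}
We draw two consequences.

(i) Suppose that $R(t)\ge1-t/B$ on $[0,\kappa]$, where $1\le B\le\kappa$. Then $\Lambda\ge\int_1^B(1-2t/B)\,dt/t\ge\log B-2$. By (\ref{e:h}),
\[
\Eff\le\frac1{\log B-3}\qquad\text{whenever }\log B>3.
\]
Moreover, $\chi\ge2-B^{-1/2}$ on $[1,\sqrt B]$. This interval carries at least the fraction $1-B^{-1/2}$ of the weight of any $[1,y]$. Thus $h_-\to2$ as $B\to\infty$.

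(ii) Suppose that $0\le R(t)\le\min\{1,B'/t\}$ on $[1,\kappa]$. Then $h_-\ge1$ and $\Lambda\le\log_+B'+\frac12$, where $\log_+=\max\{\log,0\}$. By (\ref{e:h}),
\[
\Eff\ge\frac{h_-}{3+2\log_+B'}.
\]

\textit{Step 4: the two stepsize rules.} For $\tau_j=1/\kappa$, we have $R(t)=(1-t/\kappa)^J$. This satisfies $1-Jt/\kappa\le R(t)\le\exp(-Jt/\kappa)\le\kappa/(Jt)$. So (ii) applies with $B'=\kappa/J$, and (i) applies with $B=\kappa/J$ when this is at least $1$. Together with $\Eff\le1$, these prove the first bullet.

A.~A.~Markov's inequality states that a polynomial of degree $J$ bounded by $1$ in absolute value on an interval of length $\kappa$ has derivative bounded by $2J^2/\kappa$ there. Since $R(0)=1$, every stable choice satisfies (i) with $B=\kappa/(2J^2)$, when this is at least $1$. This gives the upper bounds in the second bullet.

For the lower bounds, use the Fej\'er polynomial defined by
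\[
R(\kappa\sin^2\vartheta)=\Big(\frac{\sin((J+1)\vartheta)}{(J+1)\sin\vartheta}\Big)^2.
\]
It has degree $J$, satisfies $R(0)=1$, and has $J$ roots in $(0,\kappa]$, counted with multiplicity. It is therefore realized by taking the $\tau_j$ to be the reciprocals of these roots. It is stable and satisfies (ii) with $B'=\kappa/(J+1)^2$. Both $\log B$ and $\log B'$ equal $\log(\kappa/J^2)+O(1)$, and $h_-\to2$ by (i). The second bullet follows. \done

\section{Appendix IV}

\subsection{Proof of Theorem \ref{t:cycle}}

We use Example II and choose its parameters in the order $\nu$, $k$, $X$, $T_0$. Write $s=(s^1,s^2)$, and identify planar vector fields with one-forms.

\textit{Step 1: one pair of plumes.} Consider one sensor, one wind and two sources, with $\lambda=1$, $\Sigma=\operatorname{diag}(v+\delta,v)$ and $F/\sigma=\phi^T$, where
\begin{equation}\label{e:pair}
\phi_1=\exp\big(\nu s^1-(s^2-3)^2\big),\qquad \phi_2=\exp\big(\nu s^1-(s^2-2)^2\big).
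\end{equation}
Put $P_i=\phi_i^2$ and $S=P_1+P_2$. Since $C^{-1}=I-\phi\phi^T/(1+S)$, the field (\ref{e:omega}) is
\begin{align*}
\omega&=\phi^T\Sigma C^{-1}d\phi+d\phi^T\Sigma C^{-1}\phi
=\frac{(2+S)\,d(\phi^T\Sigma\phi)-(\phi^T\Sigma\phi)\,dS}{2(1+S)}\\
&=v\,d\log(1+S)+\delta\,\frac{(2+S)\,dP_1-P_1\,dS}{2(1+S)}.
\end{align*}
From (\ref{e:pair}), $d\log P_2\wedge d\log P_1=8\nu\,ds^1\wedge ds^2$. Hence
\begin{equation}\label{e:curl}
d\omega=\frac{\delta S}{2(1+S)^2}\,dP_2\wedge dP_1=\frac{4\delta\nu\,SP_1P_2}{(1+S)^2}\,ds^1\wedge ds^2.
\end{equation}
For $\delta,\nu>0$, the curl is positive everywhere. The same computation applies to any $\Sigma$ with two distinct eigenvalues: place $\sqrt\lambda\,\phi$ in the span of two corresponding eigenvectors. This proves the remark before Theorem \ref{t:cycle}. From now on $v=1$.

\textit{Step 2: averaging over directions.} Define the rotation-equivariant field
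\[
\bar V(s)=\frac1\pi\int_0^{2\pi}O_\alpha\,\omega(O_\alpha^{-1}s)\,d\alpha.
\]
Its counterclockwise component at radius $\varrho>0$ is $(\pi\varrho)^{-1}\oint_{\|s\|=\varrho}\omega$. For $\delta,\nu>0$, this is positive by (\ref{e:curl}) and Green's theorem.

For $\delta=\nu=0$, the radial component is $2\Theta'(\varrho)$, where
\[
\Theta(\varrho)=\frac1{2\pi}\int_0^{2\pi}\gamma(\varrho\sin\alpha)\,d\alpha,\qquad
\gamma(t)=\log\big(1+\mathrm e^{-2(t-3)^2}+\mathrm e^{-2(t-2)^2}\big).
\]
We have $\Theta(0)<10^{-3}$. On $[2,3]$ we have $\gamma\ge\log(1+\mathrm e^{-1/2})>0.4$, and $3\sin\alpha\in[2,3]$ for $\alpha\in[\pi/4,3\pi/4]$. Thus $\Theta(3)>0.1$. By dominated convergence, $\Theta(\varrho)\to0$ as $\varrho\to\infty$. So there are radii $0<\varrho_1<3<\varrho_2$ with $\Theta'(\varrho_1)>0>\Theta'(\varrho_2)$.

By continuity, we can fix $\nu>0$ and $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, the radial component of $\bar V$ is positive at $\varrho_1$ and negative at $\varrho_2$. Fix such a $\delta$. Let $\mathcal R=\{\varrho_1\le\|s\|\le\varrho_2\}$, take $\Omega^s=[-2\varrho_2,2\varrho_2]^2$, and choose any $s_0\in\mathcal R$.

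By compactness, there is $0<\eta<\min\{\varrho_1,\varrho_2-\varrho_1\}/4$ with the following property. If $\bar s\in\mathcal R$, $\|s-\bar s\|\le\eta$, and a vector $V$ satisfies $\|V-\bar V(s)\|\le\eta$, then
\begin{equation}\label{e:trap}
V\cdot O_{\pi/2}\bar s\ge\eta,\qquad
V\cdot\bar s\ge\eta\ \text{ if }\|\bar s\|\le\varrho_1+\eta,\qquad
V\cdot\bar s\le-\eta\ \text{ if }\|\bar s\|\ge\varrho_2-\eta.
\end{equation}

\textit{Step 3: realization by plumes.} Replace the integral defining $\bar V$ by its Riemann sum $V_k$ over the angles $2\pi l/k$. Fix an odd $k$ with $\|V_k-\bar V\|\le\eta/3$ on $\Omega^s$.

Consider the wind $(1,0)$ in Example II. With $\tilde t=t/X$, equations (\ref{e:plume}) and (\ref{e:pin}) give
\[
\frac A\sigma=\frac1{\tilde t}\exp\Big(\nu X-\frac{w^2+\nu X}{\tilde t}\Big)\qquad(\tilde t>0).
\]
For the sources at $(-X,3)$ and $(-X,2)$, we have $\tilde t=1+s^1/X$. As $X\to\infty$, their entries converge to (\ref{e:pair}) in $C^1(\Omega^s)$. For a source with $l\ne0$, we have $\sin(2\pi l/k)\ne0$ because $k$ is odd. For large $X$, such a source has $\tilde t\le2$ and $|w|\ge X|\sin(2\pi l/k)|/2$ throughout $\Omega^s$. The term $w^2$, of order $X^2$, then dominates the exponent, and the entry tends to zero in $C^1(\Omega^s)$.

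The other winds are rotations of this one. Since (\ref{e:omega}) depends continuously on $F/\sigma$ and its first derivatives, $2\omega_\Gamma\to V_k$ uniformly on $\Omega^s$. Fix $X$ with $\|2\omega_\Gamma-V_k\|\le\eta/3$. By Proposition \ref{p:drift} with $x_0=\mu$, there is $T_0>0$ such that, for $T\le T_0$, the mean update $V(s):=-\E g(x_J)$ satisfies
\[
\|V(s)-\bar V(s)\|\le\eta\qquad\text{on }\Omega^s.
\]

\textit{Step 4: the stochastic iterates.} Let $B=1+\eta+\max_{\Omega^s}\|\bar V\|$. We may assume that every $\rho_m\le\eta/B^2$, since otherwise the claimed probability is negative for $c'\ge B^4/\eta^2$. The process
\[
Z_m=-\sum_{l<m}\rho_l\big(\hat g_l+V(s_l)\big)
\]
is a martingale, and $\E\|Z_m\|^2\le c'\sum\rho_l^2$ by Proposition \ref{p:drift}. By Doob's maximal inequality, after enlarging $c'$, the event $\sup_m\|Z_m\|\le\eta$ has probability at least $1-c'\sum\rho_l^2$. We work on this event and put $\bar s_m=s_m-Z_m$.

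We show by induction that $\bar s_m\in\mathcal R$ and that $\bar s_{m+1}$ equals $s^+:=\bar s_m+\rho_mV(s_m)$. Initially $\bar s_0=s_0\in\mathcal R$. If $\bar s_m\in\mathcal R$, then (\ref{e:trap}) applies to $V=V(s_m)$. Moreover, $\|s^+-\bar s_m\|\le\eta$ and
\[
\|s^+\|^2-\|\bar s_m\|^2=2\rho_mV\cdot\bar s_m+\rho_m^2\|V\|^2,\qquad \rho_m\|V\|^2\le\eta.
\]
So the radius increases within distance $\eta$ of the inner circle, and decreases within distance $\eta$ of the outer circle. In all cases $s^+\in\mathcal R$. The unprojected iterate is $s_m-\rho_m\hat g_m=s^++Z_{m+1}$. Its norm is at most $\varrho_2+\eta$, so it lies in $\Omega^s$ and is not altered by the projection. This completes the induction.

Since $\|\bar s_{m+1}-\bar s_m\|<\varrho_1$, the angle from $\bar s_m$ to $\bar s_{m+1}$ is acute. By (\ref{e:trap}), its sine is
\[
\frac{\rho_m\,V(s_m)\cdot O_{\pi/2}\bar s_m}{\|\bar s_m\|\,\|\bar s_{m+1}\|}\ge\frac{\eta\rho_m}{\varrho_2^2}.
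\]
As $\sum\rho_m=\infty$, the polar angle of $\bar s_m$ tends to $+\infty$. Finally, $\|s_m-\bar s_m\|<\varrho_1/4$. Thus $\|s_m\|\ge3\varrho_1/4$, and the polar angles of $s_m$ and $\bar s_m$ differ by less than $\pi/6$. The theorem follows. \done

\end{document}
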